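# Can the Least Common Subsumer Be Restored?

Claude

*Autonomous unpublished manuscript*

# The Price of Total Attributes in Horn Languages

## Abstract

Küsters and Borgida showed that two conjunctions of same-as equalities need not have a least common subsumer (lcs) when attributes are total functions. The obvious remedy is to enlarge the language. We determine what this costs for Horn languages that contain same-as and are closed under conjunction and lcs. Such a language with decidable subsumption exists if and only if all attributes are unary. If some attribute takes two or more arguments, a fixed conjunction of two lcs's has an undecidable set of consequences in every such language. With at least two unary attributes, reasoning from two lcs's is EXPTIME-hard in every such language, so none has polynomial algorithms for both the lcs and subsumption. This bound is attained by the least closure that uses only equalities, which describes exactly the prefix-recognizable right congruences. When the lcs is nested freely in this closure, subsumption over unary attributes is 2EXPTIME-complete if they are total and EXPTIME-complete if they are partial.

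## 1. Introduction

Description Logics in the tradition of CLASSIC obtain efficient reasoning by leaving out disjunction. They can nevertheless say that two chains of functional relationships, called *attributes*, lead to the same object. For example,

$$(\mathsf{driver}\downarrow\mathsf{owner})\ \sqcap\ (\mathsf{garage}\downarrow\mathsf{owner}\circ\mathsf{home})$$

describes the cars that are driven by their owner and kept at the owner's home. Conjunctions of such *same-as equalities* form the language $\mathcal S$. If attributes may have several arguments, $\mathcal S$ is the language of ground equations over uninterpreted functions, which underlies congruence closure and e-graphs.

### 1.1 The LCS in Place of Disjunction

Without disjunction, the knowledge that an object satisfies $C$ or $D$ has to be approximated. The best approximation is the *least common subsumer* (Cohen, Borgida, & Hirsh, 1992). Borgida and Etherington (1989) proposed replacing disjunctions in this way to keep reasoning efficient. The approximation is then conjoined with other knowledge and used to answer queries. The basic instance of this task is to decide, for $C_1,D_1,C_2,D_2\in\mathcal S$, whether

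$$lcs(C_1,D_1)\sqcap lcs(C_2,D_2)\ \sqsubseteq\ u\downarrow v. \tag{1}$$

Küsters and Borgida (2001) proved that the lcs is computable in polynomial time for *partial* attributes, so that (1) is in P. For *total* attributes it may not exist. Their descriptions $a\downarrow b$ and $a\downarrow ac\sqcap b\downarrow bc\sqcap ad\downarrow bd$ have the common consequences $ac^kd\downarrow bc^kd$, $k\ge0$, and no finite set of common consequences implies all of these. They also showed how to decide whether the lcs of two descriptions exists. Vágvölgyi (2003) proved decidability for arbitrary arities.

In program analysis the lcs is called the join. Gulwani, Tiwari, and Necula (2004) demonstrated the limits of computing it by congruence closure, and recent analyses still over-approximate it for this reason (Arbore, Cheung, & Willsey, 2026).

### 1.2 Enlarging the Language

These results show that one representation, the finite set of equalities, is too weak. They leave open whether a better one exists. There is an encouraging precedent: for $\mathcal{EL}$ with cyclic terminologies, greatest fixpoint semantics provides a binary lcs that always exists, with polynomial algorithms (Baader, 2003).

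Adding disjunction would restore the lcs, but would also reintroduce the case analysis that the lcs was meant to avoid. We therefore consider *Horn* languages, defined by the preservation property of universal Horn sentences. No particular syntax is assumed. Infinite sets of equalities or of conditional equalities are covered, however they are represented. The least purely equational extension closed under conjunction and lcs will be called $\mathcal S^{lcs}$.

### 1.3 New Results

Our main results concern every Horn language over total attributes that contains $\mathcal S$ and is closed under conjunction and lcs. Problem (1) is EXPTIME-hard in each of them if the attributes are unary and there are at least two (Theorem 4). It is undecidable in each of them if some attribute is not unary (Theorem 7). With genuine disjunction, (1) amounts to four polynomial subsumption tests. The approximation is thus provably harder to reason with than what it approximates.

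For $\mathcal S^{lcs}$ we obtain the following bounds, where the set of attributes is part of the input. The upper left entry is due to Küsters and Borgida.

| | partial, unary | total, unary | total, some arity $\ge2$ |
|---|---|---|---|
| Problem (1) | in P | EXPTIME-complete | undecidable |
| Subsumption | EXPTIME-complete | 2EXPTIME-complete | undecidable |

For total unary attributes we also identify the constructor that $\mathcal S$ lacks. It is the *guarded equality* $(u\downarrow v)K$, which asserts $uw\downarrow vw$ for all $w$ in a regular language $K$. The missing lcs above is $(a\downarrow b)c^*d$. Conjunctions of guarded equalities are exactly as expressive as $\mathcal S^{lcs}$, and both describe exactly the prefix-recognizable right congruences (Theorem 3).

Prefix-recognizable relations are effectively closed under Boolean operations and transitive closure (Caucal, 2003). This already yields one direction of Theorem 3 and bare decidability in the unary case. Our contributions there are the converse and the complexity bounds. Other borrowed techniques are credited where they are used.

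Section 2 fixes the definitions. Section 3 gives the decision procedures, and Section 4 characterizes $\mathcal S^{lcs}$. Section 5 contains the lower bounds for unary attributes, and Section 6 treats higher arities.

## 2. Formal Preliminaries

Let $\mathcal A$ be a finite set of attributes, each of arity at least one. Attributes are total unless we say otherwise. *Terms* are built from the attributes and a constant $\varepsilon$, which stands for the object described. An $\mathcal S$-description is a finite conjunction of equalities $s\downarrow t$ between terms.

An *algebra* is an interpretation of the attributes together with a value for $\varepsilon$. We write $C\sqsubseteq D$, and say that $C$ *entails* $D$, if every model of $C$ is a model of $D$. For a congruence $\theta$ on the term algebra $T$, the quotient $T/\theta$ satisfies exactly the equalities in $\theta$.

**Definition 1** *A* language *is a set $\mathcal L\supseteq\mathcal S$ of descriptions, each with a class of models, that is closed under $\sqcap$. Equalities and $\sqcap$ have their usual syntax and meaning. The language is* lcs-closed *if any two descriptions $C,D$ have a least common subsumer $lcs_{\mathcal L}(C,D)$ in $\mathcal L$. It is* Horn *if, whenever two algebras are models of $C\in\mathcal L$, so is every algebra that embeds into their product.*

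A language may also use concept names and roles. An algebra is then regarded as an interpretation in which these are empty.

The Horn condition expresses the absence of case analysis. Suppose that descriptions are sets of Boolean combinations of equalities, and that a description entails a finite nonempty disjunction of equalities only if it entails one of them. If $C$ entails a clause with several conclusions, then $C$ together with the premises entails one conclusion. Hence $C$ is equivalent to a set of Horn clauses, and the language is Horn.

**Definition 2** *The descriptions of $\mathcal S^{lcs}$ are built from equalities by $\sqcap$ and a binary constructor $lcs$. Each description $C$ has a congruence $\theta(C)$:*

- *$\theta(s\downarrow t)$ is generated by $(s,t)$;*
- *$\theta(C\sqcap D)$ is the transitive closure of $\theta(C)\cup\theta(D)$;*
- *$\theta(lcs(C,D))=\theta(C)\cap\theta(D)$.*

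*The models of $C$ are the algebras satisfying all equalities in $\theta(C)$. The* depth *of $C$ is its nesting depth of $lcs$.*

The quotients $T/\theta(C)$ show that $C\sqsubseteq D$ iff $\theta(D)\subseteq\theta(C)$. Thus $\mathcal S^{lcs}$ is an lcs-closed Horn language.

In any language, an lcs of $C$ and $D$ entails exactly the equalities entailed by both, since these are the equalities that are common subsumers. Consequently, every lcs-closed language whose descriptions are equivalent to sets of equalities contains $\mathcal S^{lcs}$ up to equivalence. Also, $C,D\in\mathcal S$ have an lcs in $\mathcal S$ iff $\theta(lcs(C,D))$ is finitely generated.

Until Section 6, all attributes are unary. Terms are then words over $\mathcal A$, and congruences are right congruences on $\mathcal A^*$. We use the following facts (Borgida & Patel-Schneider, 1994; Küsters & Borgida, 2001, Sections 3–5).

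- **(G1)** Each $C\in\mathcal S$ has a *canonical graph* $G_C$. It is finite, rooted and deterministic, its edges are labeled by attributes, and all its nodes are reachable. Every such graph arises in this way, and both translations take polynomial time. The graph of a conjunction is obtained by identifying the roots and merging nodes until the result is deterministic.
- **(G2)** For partial attributes, $C\sqsubseteq u\downarrow v$ iff $u$ and $v$ label rooted paths of $G_C$ with the same end. For total attributes, $C\sqsubseteq u\downarrow v$ iff $u=u'w$ and $v=v'w$, where $u'$ and $v'$ label such paths.
- **(G3)** For partial attributes, the lcs of $C,D\in\mathcal S$ exists in $\mathcal S$. Its graph is the reachable part of $G_C\times G_D$.

For partial attributes, the constructor $lcs$ denotes the lcs of (G3).

We sometimes orient equalities as rules $l\to r$, which rewrite $lw$ to $rw$. The rules are *deterministic* if no left side is a prefix of the left side of another rule. Every word then has at most one successor, so two words are congruent iff their rewriting sequences meet.

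## 3. Deciding Subsumption in $\mathcal S^{lcs}$

We translate descriptions into graphs and then into finite automata. The product construction below adapts the treatment of path intersection on trees by Göller, Lohrey, and Lutz (2009).

### 3.1 Description Graphs with Jumps

Regard $\mathcal A^*$ as a tree in which the children of $w$ are the words $aw$.

**Definition 3** *A* jump graph *consists of a finite set $Q$ of nodes, a root $\iota\in Q$, edges $\Delta\subseteq Q\times\mathcal A\times Q$, and jumps $J\subseteq Q\times\mathcal A^*\times Q$. It defines an undirected graph on $Q\times\mathcal A^*$. An edge $(p,a,q)$ links $(p,aw)$ with $(q,w)$ for every $w$, and a jump $(p,w,q)$ links $(p,w)$ with $(q,w)$. Connectedness in this graph is denoted by $\approx$.*

We assign a jump graph to every description $C$, and write $Q_C,\Delta_C,\approx_C$ for its components.

1. For $u\downarrow v$, take two paths labeled $u$ and $v$ from $\iota$ to a common end, with no other common nodes and no jumps.
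2. For $C\sqcap D$, take the disjoint union of the two graphs and identify the roots.
3. For $lcs(C,D)$, take the nodes $Q_C\times Q_D$, with the pair of roots as root and the pairs of equally labeled edges as edges. Add a jump $((p,p'),w,(q,q'))$ whenever $(p,w)\approx_C(q,w)$ and $(p',w)\approx_D(q',w)$.

By induction, $|Q_C|\le2^{|C|}$, and $|Q_C|\le|C|^{2^d}$ if $C$ has depth at most $d$.

**Lemma 1** *$(x,y)\in\theta(C)$ iff $(\iota,x)\approx_C(\iota,y)$.*

**Proof.** We use induction on $C$. In the first two cases, cut a simple path at the vertices whose node is $\iota$. For $u\downarrow v$, each piece follows one of the two paths forward and the other backward, so its ends carry words $uw$ and $vw$. For a conjunction, each piece stays within one conjunct. The converses are immediate.

For the product we show that $((p,p'),x)\approx((q,q'),y)$ iff $(p,x)\approx_C(q,y)$ and $(p',x)\approx_D(q',y)$. Projection gives the only-if direction. Conversely, both given paths cross every tree edge $\{aw,w\}$ between $x$ and $y$, and do so by an edge labeled $a$. For each such tree edge, choose a crossing in each path. The two crossings form a crossing in the product. Jumps connect consecutive crossings with each other and with the two ends. □

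### 3.2 Translating Graphs into Automata

Fix $C$. A *fact* is a triple $[D,p,q]$, where $D$ is an occurrence of a subdescription and $p,q\in Q_D$. Let $m$ be the number of facts plus $|\mathcal A|$. The *type* of a word $w$ is

$$\tau(w)=\{[D,p,q]\mid(p,w)\approx_D(q,w)\}.$$

**Lemma 2** *In time $2^{O(m)}$ one can compute $\tau(\varepsilon)$ and a function $\delta$ such that $\tau(aw)=\delta(a,\tau(w))$ for all $a$ and $w$.*

**Proof.** Call a set $X$ of facts *closed* if

- its facts for each $D$ form an equivalence relation on $Q_D$;
- $[D_i,p,q]\in X$ implies $[D,p,q]\in X$ when $D=D_1\sqcap D_2$;
- $[D_1,p,q],[D_2,p',q']\in X$ implies $[D,(p,p'),(q,q')]\in X$ when $D=lcs(D_1,D_2)$.

Call $Y$ an *$a$-extension* of $X$ if, for all $D$ and all $(p,a,p'),(q,a,q')\in\Delta_D$, we have $[D,p,q]\in Y$ iff $[D,p',q']\in X$. A *solution* assigns a closed set $\sigma(w)$ to each word so that $\sigma(aw)$ is always an $a$-extension of $\sigma(w)$. Clearly $\tau$ is a solution.

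It is the least solution. To see this, consider a path from $(p,w)$ to $(q,w)$ for $D$. We show $[D,p,q]\in\sigma(w)$ by induction on $D$ and then on the length of the path. Empty paths are covered by reflexivity, and single jumps by the hypothesis for the subdescriptions. If an inner vertex carries $w$, split the path there. Otherwise the first and last steps cross the same tree edge. The hypothesis then applies to the path between them, and the extension condition gives the claim.

Now start with all closed sets, and repeatedly delete a set that has no remaining $a$-extension for some $a$. The result $\mathcal T$ is the largest family of closed sets in which all members have extensions for all $a$. It contains every $\tau(w)$. It is closed under intersection, because the pairwise intersections form a family with the same property.

Let $\sigma(\varepsilon)$ be the least member of $\mathcal T$, let $\delta(a,X)$ be the least $a$-extension of $X$ in $\mathcal T$, and put $\sigma(aw)=\delta(a,\sigma(w))$. This is a solution, so $\tau(w)\subseteq\sigma(w)$ for all $w$. The minimality of each choice gives equality, by induction on $|w|$. □

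With a separator $\diamond\notin\mathcal A$, put

$$Code(C)=\{x\diamond y\diamond w\mid(xw,yw)\in\theta(C),\ x\text{ and }y\text{ do not end in the same letter}\}.$$

Every pair in $\theta(C)$ has exactly one code, in which $w$ is its longest common suffix.

**Lemma 3** *A deterministic automaton that reads from right to left and accepts $Code(C)$ can be computed in time $2^{O(m)}$.*

**Proof.** Let $R(x,w)=\{(p,q)\mid(p,xw)\approx_C(q,w)\}$. The type $\tau(w)$ determines $R(\varepsilon,w)$. A path from $axw$ to $w$ must cross the tree edge $\{axw,xw\}$. Hence $(p,q)\in R(ax,w)$ iff some $(p_1,a,p_2)\in\Delta_C$ satisfies $[C,p,p_1]\in\tau(axw)$ and $(p_2,q)\in R(x,w)$.

By Lemma 2, an automaton can therefore compute $\tau(w)$, then $R(y,w)$, and then $R(x,w)$, storing a bounded number of types and relations. It also compares the last letters of $x$ and $y$. If these words do not end in the same letter, every path from $xw$ to $yw$ visits $w$. By Lemma 1, $(xw,yw)\in\theta(C)$ then holds iff $(\iota,q)\in R(x,w)\cap R(y,w)$ for some $q$. □

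### 3.3 Subsumption and the Existence of a Finite Form

We have $C\sqsubseteq D$ iff $Code(D)\subseteq Code(C)$, and inclusion of deterministic automata is decidable in polynomial time. The bounds on $|Q_C|$ give the following.

**Theorem 1** *For total unary attributes, subsumption in $\mathcal S^{lcs}$ is in 2EXPTIME. For each fixed depth it is in EXPTIME.*

The existence problem of Küsters and Borgida can now be decided for arbitrary combinations of conjunction and lcs, even when intermediate results have no finite form.

**Theorem 2** *For total unary attributes, it is decidable within the same bounds whether $C\in\mathcal S^{lcs}$ is equivalent to an $\mathcal S$-description.*

**Proof.** Let $\theta=\theta(C)$. Call $(u,v)\in\theta$ *essential* if $u\ne v$ and the pair is not of the form $(u'a,v'a)$ with $(u',v')\in\theta$. The essential pairs generate $\theta$. Let $P$ consist of $\varepsilon$ and all prefixes of their components.

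We claim that $\theta$ is finitely generated iff $P$ meets finitely many classes. If $\theta=\theta(D)$ with $D\in\mathcal S$, then by (G2) all words of $P$ label rooted paths of $G_D$, and words with the same end are congruent. Conversely, choose representatives of the classes meeting $P$, including $\varepsilon$. Take the finitely many pairs $(xa,y)\in\theta$ in which $x$ and $y$ are representatives. By induction on length, they identify each word of $P$ with its representative. They thus generate all essential pairs.

Let $bot(u)$ be the shortest word in the connected component of $(\iota,u)$. It is a suffix of $u$ and depends only on the class of $u$. At most $|Q_C|$ classes share a value. Hence $P$ meets finitely many classes iff $bot(P)$ is finite.

The codes of essential pairs are recognized by two copies of the automaton of Lemma 3, one of which skips the last letter of $w$. Projection and prefix closure give a nondeterministic automaton for $P$. Moreover, $w=bot(xw)$ iff the set $\{q\mid(\iota,q)\in R(x,w)\}$ is nonempty and none of its nodes has an outgoing edge labeled by the first letter of $w$. (The last condition is vacuous for $w=\varepsilon$.) Guessing $x$ gives an automaton of size $2^{O(m)}$ for $bot(P)$, which we test for finiteness. □

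## 4. Characterizing the Closure

A relation on words is *prefix-recognizable* if it is a finite union of relations

$$(U\times V)W=\{(uw,vw)\mid u\in U,\ v\in V,\ w\in W\}$$

with $U,V,W$ regular. Let $\mathcal S^{reg}$ consist of the finite conjunctions of guarded equalities $(u\downarrow v)K$, with each $K$ given by a deterministic automaton. An ordinary equality is the case $K=\{\varepsilon\}$.

**Theorem 3** *For a right congruence $\theta$ on $\mathcal A^*$, the following are effectively equivalent:*

1. *$\theta=\theta(C)$ for some $C\in\mathcal S^{lcs}$;*
2. *$\theta$ is prefix-recognizable;*
3. *$\theta$ is generated by finitely many guarded equalities.*

*The translation from 3 to 1 takes polynomial time and gives depth at most two.*

**Proof.** *1 implies 2.* The regular language $Code(C)$ is a finite union of sets $U\diamond V\diamond W$ with $U,V,W$ regular.

*2 implies 3.* Let $(U\times V)W$ be a nonempty member of the union. Put $X=U\cup V$ and fix $x_*\in X$. By symmetry and transitivity, $(X\times X)W\subseteq\theta$.

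Take a deterministic automaton for $X$ whose states are all reachable. For each state $q$, let $X_q$ be the language accepted from $q$, and choose a word $x_q$ leading to $q$, with $\varepsilon$ for the initial state. Take $(x_qa\downarrow x_{q'})X_{q'}W$ for each transition $(q,a,q')$, and $(x_q\downarrow x_*)W$ for each accepting $q$. All pairs asserted lie in $(X\times X)W$. For $x\in X$ and $w\in W$, they rewrite $xw$ letter by letter into $x_*w$, so they generate $(U\times V)W$.

*3 implies 1.* Consider $(u\downarrow v)K$ with $K\neq\emptyset$. If there is only one attribute, the shortest word of $K$ suffices. Assume there are at least two. We may suppose that $u$ and $v$ are nonempty, by passing to the equalities $(ua\downarrow va)\{w\mid aw\in K\}$ and adding $u\downarrow v$ if $\varepsilon\in K$.

Suppose that $u$ and $v$ begin with different letters. Build a graph with two rooted paths labeled $u$ and $v$. The first ends in a node $z$ that has a loop for every letter. The second ends in the initial state of a complete automaton for $K$ whose accepting states have been replaced by $z$. Let $H\in\mathcal S$ describe the reachable part of this graph. Then $(uw,vw)\in\theta(H)$ iff $w\in K\mathcal A^*$. The nontrivial classes of $\theta(u\downarrow v)$ are exactly the sets $\{uw,vw\}$. Hence $(u\downarrow v)K\equiv lcs(u\downarrow v,H)$.

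If $u$ and $v$ begin with the same letter $a$, choose a letter $b\ne a$. We claim

$$(u\downarrow v)K\ \equiv\ lcs\big(u\downarrow v,\ (u\downarrow b)K\sqcap(v\downarrow b)K\big),$$

where the inner guarded equalities are expressed by the previous case. Both arguments entail the left side. Conversely, distinct words related by the first argument both begin with $a$. In a chain joining them for the second argument, every other word has the form $bw$ with $w\in K\mathcal A^*$. Its only possible neighbors are $uw$ and $vw$, which the left side identifies. □

**Corollary 1** *For total unary attributes, $\mathcal S^{reg}$ is an lcs-closed Horn language. Its lcs is computable, and its subsumption problem is in EXPTIME.*

## 5. Lower Bounds for Unary Attributes

The lcs of two descriptions depends on the language, and a richer language may derive more from a conjunction of lcs's. The next lemma gives bounds that hold in all Horn languages at once. It applies to attributes of any arity.

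**Lemma 4** *Let $E,F_1,F_2\in\mathcal S$. Let $\eta_0\supseteq\theta(E)$, $\eta_1\supseteq\theta(F_1)$ and $\eta_2\supseteq\theta(F_2)$ be congruences with*

$$\eta_0\cap\eta_1=\eta_0\cap\eta_2.$$

*Let $C$ be either $lcs_{\mathcal L}(E,F_1)\sqcap lcs_{\mathcal L}(E,F_2)$, for an lcs-closed Horn language $\mathcal L$, or the $\mathcal S^{lcs}$-description $lcs(E,F_1)\sqcap F_2$. Then the congruence of equalities entailed by $C$ contains $\theta(E)\cap\theta(F_i)$ for $i=1,2$, and is contained in $\eta_2$.*

**Proof.** The first inclusion holds because an lcs entails every equality that is a common subsumer.

Put $M=T/(\eta_0\cap\eta_1)$. For both $i$, this algebra embeds into $T/\eta_0\times T/\eta_i$. The factors are models of $E$ and of $F_i$, hence of $lcs_{\mathcal L}(E,F_i)$. Since $\mathcal L$ is Horn, $M$ is a model of both conjuncts, and it satisfies no equality outside $\eta_2$. For the second choice of $C$, note that $\eta_2$ contains both $\theta(E)\cap\theta(F_1)$ and $\theta(F_2)$. □

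### 5.1 Simulating an Alternating Machine

We keep a branch of a computation in a word and inspect it with guards, as in the lower bound for pushdown systems with regular stack tests (Esparza, Kučera, & Schwoon, 2003). Branching is expressed by joining equalities in series and in parallel, an idea of Dwork, Kanellakis, and Mitchell (1984). The simulation must in addition satisfy Lemma 5(b) below, which will make Lemma 4 applicable.

Fix a one-tape alternating machine. Its configurations are words of length $N+1$ over an alphabet $\Gamma_0$, where $N=2^n$. Each configuration $c$ has two successors $c^1,c^2$, possibly equal, and is accepting, existential or universal. Rejection is modeled by looping. We write the tape from right to left, and assume that the machine accepts and branches only on its first cell. The kind of $c$ is thus determined by its last letter.

Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2EXPTIME (Chandra, Kozen, & Stockmeyer, 1981). For suitable fixed machines, acceptance is therefore EXPTIME-hard with $N$ polynomial in the input length, and 2EXPTIME-hard with $n$ polynomial.

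Let $\Gamma=\Gamma_0\cup\{\#_1,\#_2\}$, and let $del(y)$ be the subsequence of delimiters $\#_i$ in $y$. There are functions $f_i:\Gamma^3\to\Gamma_0$ that give letter $j$ of $c^i$ from letters $j-1,j,j+1$ of $c$, where $c$ is padded with a delimiter at each end. For $d\in\{\varepsilon,\#_1,\#_2\}$ and $z=z_1z_2z_3\in\Gamma^3$, put

$$K_{d,z}=\{yz\mid y\in\Gamma^N,\ del(y)=d\}.$$

Call $(d,z)$ *open with index $i$* if the word $dz_1$ begins with $\#_i$, and *full* otherwise.

The set $\mathcal A$ contains $\Gamma$, two letters $p$ and $q$, and a fixed number of further letters introduced below. Let $\rho$ be the congruence generated by the following equalities, each guarded by $K_{d,z}$.

| $(d,z)$ | equalities |
|---|---|
| open with index $i$ | $p\downarrow pf_i(z)$ and $q\downarrow qf_i(z)$ |
| full, $z_1$ accepting | $p\downarrow q$ |
| full, $z_1$ existential | $p\downarrow p\#_i$ and $q\downarrow q\#_i$, for $i=1,2$ |
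| full, $z_1$ universal | $p\downarrow p\#_1$, $\ q\#_1\downarrow p\#_2$ and $q\#_2\downarrow q$ |

Let $c_0$ be the initial configuration, and put $w_0=c_0\#_1\#_1$.

**Lemma 5** *(a) $(pw_0,qw_0)\in\rho$ iff the machine accepts from $c_0$.*

*(b) Let $r\in\{p,q\}$ and $y,y'\in\Gamma^*$, with $|y|=|y'|$ and $del(y)=del(y')$. If $(ryw,ry'w)\in\rho$ for some $w$, then $y=y'$.*

**Proof.** A word $w$ lies in at most one set $K_{d,z}\mathcal A^*$. Define a subforest of the tree of words. If $(d,z)$ is open with index $i$, the only child of $w$ is $f_i(z)w$. If it is full, the children are $\#_1w$ and $\#_2w$. Words that lie in none of these sets have no children. By inspection of the table, $\rho$ relates $rw$ and $r'w'$, for $r,r'\in\{p,q\}$, only if $w$ and $w'$ lie in the same component of this forest.

(b) Suppose $y\ne y'$. The words $yw$ and $y'w$ have equal length and lie in one component, so their longest common suffix has two children. Thus, at the last position where $y$ and $y'$ differ, one has $\#_1$ and the other $\#_2$. This contradicts $del(y)=del(y')$.

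(a) The word $w_0$ has length $N+3$, so its proper suffixes satisfy no guard and it is a root of the forest. Suppose that a node $w$ begins with a configuration $c$, a delimiter, and at least one more letter. It satisfies a full guard in which $z_1$ is the last letter of $c$.

For $j=N+1,\dots,1$, consider the word consisting of the letters of $c^i$ after position $j$, followed by $\#_iw$. Its letters $N+1,N+2,N+3$ are letters $j-1,j,j+1$ of the padded $c$. Its guard is open with index $i$, so its child adds letter $j$ of $c^i$. Hence an unbranched path leads from $\#_iw$ to $c^i\#_iw$. Along this path, the equalities form two separate chains, from $p\#_iw$ to $pc^i\#_iw$ and from $q\#_iw$ to $qc^i\#_iw$.

If the machine accepts from $c$, induction on a finite accepting computation tree now gives $(pw,qw)\in\rho$.

Conversely, suppose that a simple path of generating steps joins $pw$ to $qw$, using only $w$ and its descendants. We show by induction on its length that the machine accepts from $c$. Assume that $c$ is not itself accepting. The words belonging to the subtree at $\#_iw$ are attached to the others only at $p\#_iw$ and $q\#_iw$. The path must traverse this part for some $i$ if $c$ is existential, and for both $i$ if $c$ is universal. Each traversal contains a shorter path from $pc^i\#_iw$ to $qc^i\#_iw$ that uses only $c^i\#_iw$ and its descendants. So the machine accepts from the required successors. Taking $w=w_0$ proves (a). □

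For polynomial $N$, the guards have deterministic automata of polynomial size. The bound of Corollary 1 is therefore tight.

### 5.2 Two LCS Operations in an Arbitrary Horn Language

Write the guarded equalities above as $g=(u_g\downarrow v_g)K_g$, where $K_g=K_{d_g,z_g}$. Their number depends only on the machine. Introduce attributes $0$, $1$, $m_g$, $s_{g,d}$ and $t_{g,d}$, and put

$$F_1=\mathop{\sqcap}_g\,(m_g\downarrow u_g),\qquad F_2=\mathop{\sqcap}_g\,(m_g\downarrow v_g).$$

The description $E$ tests the guards with an $n$-bit counter, written with the least significant bit first. It is the conjunction of the following rules, read as equalities:

$$\begin{array}{lll}
\text{(E1)}&q\to p,\qquad pa\to p&a\in\mathcal A;\\
\text{(E2)}&m_g\to s_{g,\varepsilon}0^n;\\
\text{(E3)}&s_{g,d}\,b\,a\to t_{g,d'}\,b&b\in\{0,1\}^n,\ a\in\Gamma,\ d'=del(da),\ |d'|\le1;\\
\text{(E4)}&t_{g,d}1^k0\to s_{g,d}0^k1&0\le k<n;\\
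\text{(E5)}&t_{g,d_g}1^nz_g\to p.
\end{array}$$

These rules are deterministic. From $m_gw$, they consume up to $N$ letters of $w$, counting them and recording the delimiter seen. Thus every word in

$$Z=\{p,q\}\mathcal A^*\ \cup\ \bigcup_g m_gK_g\mathcal A^*$$

rewrites to the irreducible word $p$. A word $m_gw\notin Z$ rewrites to an irreducible word $s_{g,d}bw'$ or $t_{g,d}1^nw'$. Here $w=yw'$ with $y\in\Gamma^*$ and $del(y)=d$, and $|y|$ is the value of $b$ in the first case and $N$ in the second. This irreducible word therefore determines $g$, $w'$, $|y|$ and $del(y)$.

Let $\pi_1$ replace a leading letter $m_g$ by $u_g$, and let $\pi_2$ replace it by $v_g$. Both leave other words unchanged. Define the right congruences

$$\eta_0=\theta(E),\qquad\eta_i=\{(x,x')\mid(\pi_i(x),\pi_i(x'))\in\rho\}\quad(i=1,2).$$

Clearly $\eta_i\supseteq\theta(F_i)$.

**Lemma 6** *Distinct words related by $\eta_0\cap\eta_i$ both lie in $Z$, and $\eta_0\cap\eta_1=\eta_0\cap\eta_2$.*

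**Proof.** Let $x\ne x'$ be related by $\eta_0\cap\eta_i$. Since they are related by $\eta_i$, each begins with $p$, $q$ or some $m_g$. Since they are related by $\eta_0$, they rewrite to the same irreducible word. So either both lie in $Z$, or $x=m_gyw'$ and $x'=m_gy'w'$ with $|y|=|y'|$ and $del(y)=del(y')$.

In the latter case, $\pi_i$ replaces $m_g$ by a word $ra$ with $r\in\{p,q\}$ and $a\in\Gamma\cup\{\varepsilon\}$. Lemma 5(b), applied to $ay$ and $ay'$, gives $x=x'$, a contradiction.

Finally, $(\pi_1(x),\pi_2(x))\in\rho$ for every $x\in Z$. Hence $\eta_1$ and $\eta_2$ agree on $Z$. □

**Theorem 4** *Fix a set of at least two total unary attributes. Problem (1) is EXPTIME-hard in every lcs-closed Horn language over these attributes. In $\mathcal S^{lcs}$ it is EXPTIME-complete, and so is deciding $lcs(E,F_1)\sqcap F_2\sqsubseteq u\downarrow v$ for $E,F_1,F_2\in\mathcal S$.*

**Proof.** For polynomial $N$, the descriptions $E,F_1,F_2$ and the word $w_0$ are computable in polynomial time. Let $C$ be as in Lemma 4, which applies by Lemma 6. For $w\in K_g$ we have

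$$(u_gw,m_gw)\in\theta(E)\cap\theta(F_1),\qquad(m_gw,v_gw)\in\theta(E)\cap\theta(F_2).$$

So the equalities entailed by $C$ include $\rho$, and they are included in $\eta_2$. These two congruences agree on words beginning with $p$ or $q$. By Lemma 5(a), $C\sqsubseteq pw_0\downarrow qw_0$ iff the machine accepts.

It remains to pass to the given set $\mathcal B$ of attributes. Include enough spare letters in $\mathcal A$ that it can be identified with $\mathcal B^k$ for some $k$. A right congruence $\theta$ on $\mathcal A^*$ extends to the right congruence

$$\{(uy,vy)\mid(u,v)\in\theta,\ y\in\mathcal B^*,\ |y|<k\}$$

on $\mathcal B^*$. The extension has the same generators and restricts to $\theta$, and extension commutes with intersection. The argument therefore carries over. The upper bounds follow from Theorem 1. □

Since $\mathrm P\ne\mathrm{EXPTIME}$, the following needs no complexity assumption.

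**Corollary 2** *Over two or more total unary attributes, no lcs-closed Horn language has polynomial-time algorithms for both the lcs and subsumption.*

### 5.3 Nested LCS Operations

Nesting allows the exponentially many rules (E3) to be written succinctly. Let $s\ne t$ and $a$ be attributes, $y$ a word, and $\varphi_1,\dots,\varphi_n$ nonempty partial injections on $\mathcal A$. The associated *shift family* is the conjunction of all equalities

$$s\,b_1\cdots b_n\,a\ \downarrow\ t\,\varphi_1(b_1)\cdots\varphi_n(b_n)\,y\qquad(b_i\in\operatorname{dom}\varphi_i).$$

**Lemma 7** *From these data one can compute in polynomial time descriptions $B_1,\dots,B_n\in\mathcal S$ whose iterated lcs is equivalent to the shift family, for total as well as partial attributes.*

**Proof.** The graph of $B_j$ has two branches, entered by $s$ and by $t$. Each branch then reads $n$ letters. At position $i$, the first allows the domain of $\varphi_i$ and the second its range. A node records its branch, its position, and the $j$th letter once that has been read. For every $b\in\operatorname{dom}\varphi_j$, paths labeled $a$ and $y$ lead to a common end from the last $s$-node recording $b$ and the last $t$-node recording $\varphi_j(b)$.

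All these graphs have the same set $Y$ of labels of rooted paths, namely the prefixes of the words in the family. Two distinct words of $Y$ have the same end in every graph iff they are the two sides of one equality of the family. The product is thus the canonical graph of the family, and (G3) settles the partial case.

For total attributes, the words $u',v'$ in (G2) may be taken to be the longest prefixes of $u,v$ in $Y$. These do not depend on $j$. Hence $\bigcap_j\theta(B_j)$ is the congruence of the product graph. □

**Theorem 5** *For total unary attributes, subsumption in $\mathcal S^{lcs}$ is 2EXPTIME-complete, even if the subsumer is a single equality. Deciding whether an $\mathcal S^{lcs}$-description is equivalent to an $\mathcal S$-description is also 2EXPTIME-complete.*

**Proof.** The upper bounds are Theorems 1 and 2. For hardness, let $n$ be polynomial and take $C=lcs(E,F_1)\sqcap F_2$. The rules (E3) form a fixed number of shift families, so by Lemma 7 we can write $C$ in polynomial size.

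The query is still too long. We have $w_0=\square^kw_1$, where $\square$ is the blank, $1\le k\le N$, and $w_1$ has polynomial length. For $r\in\{p,q\}$ take spare attributes $s_r,t_r$, and let $I$ consist of the rules

$$t_rb\to s_rb\,\square\ \ (b\in\{0,1\}^n),\qquad s_r0^j1\to t_r1^j0\ \ (j<n),\qquad s_r0^n\to r.$$

Lemma 7 again gives polynomial size. These rules are deterministic and terminating. If $b_0$ is the counter word for $k-1$, they rewrite $u=t_pb_0w_1$ to $pw_0$ and $v=t_qb_0w_1$ to $qw_0$.

Distinct words related by $\theta(C)\subseteq\eta_2$ begin with $p$, $q$ or some $m_g$, so they are irreducible for $I$. Taking $I$-normal forms thus turns a chain for $C'=C\sqcap I$ into a chain for $C$. Hence $C'\sqsubseteq u\downarrow v$ iff the machine accepts.

For the second problem, note that $\theta(F_1)$ is the kernel of $\pi_1$. By Lemma 6, $\theta(E)\cap\theta(F_1)$ is therefore generated by the finitely many pairs $(m_gw,u_gw)$ with $w\in K_g$. So $C'$ is equivalent to an $\mathcal S$-description in which two further spare attributes $e,e'$ do not occur. Using Theorem 3, form

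$$C''=C'\sqcap(u\downarrow v)e^*e'.$$

If $C'\sqsubseteq u\downarrow v$, then $C''\equiv C'$, and $C''$ has an equivalent in $\mathcal S$. Conversely, suppose that $\theta(C'')$ is finitely generated. Then, for some $h$, it is generated by $\theta(C')$ and the pairs $(ue^je',ve^je')$ with $j<h$. None of these pairs applies to a word $xe^he'$ with $x$ free of $e$ and $e'$, and the generators of $\theta(C')$ act only on $x$. Since $(ue^he',ve^he')\in\theta(C'')$, it follows that $(u,v)\in\theta(C')$. □

**Theorem 6** *For partial unary attributes, subsumption in $\mathcal S^{lcs}$ is EXPTIME-complete.*

**Proof.** By (G1) and (G3), the canonical graph of $C$ has at most $2^{|C|}$ nodes and can be computed bottom-up in exponential time. Together with (G2), this gives the upper bound.

Every language in EXPTIME is accepted by a deterministic machine with a polynomially bounded work tape and an unbounded pushdown store (Cook, 1971). We may assume that the input is on the work tape, and that acceptance means halting in one fixed configuration with cleared tape and store. Encode a configuration as $sbw$. The word $b$ holds the tape, head and state, and $w$ is the store, with its top symbol first and a bottom marker last.

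The moves with a given head position, state, scanned symbol and top symbol $a$ form a shift family $sba\to t\varphi(b)y$. Add the rule $t\to s$. These rules are deterministic. For total attributes, their conjunction $C$ therefore entails the equality $u\downarrow v$ of the initial and the accepting configuration iff the machine accepts.

Both $u$ and $v$ label rooted paths in the canonical graph of $C\sqcap u\downarrow u\sqcap v\downarrow v$. By (G2), this description entails $u\downarrow v$ for partial attributes iff it does for total ones. Lemma 7 expresses it in polynomial size. □

## 6. Attributes with Several Arguments

With unary attributes, an equality changes only the beginning of a word. A second argument allows letters to be stored in the leaves of a term, where equalities can change them at any position. We combine this with the classical 3-net of a group: any two of $g$, $h$ and $g^{-1}h$ determine the third.

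**Theorem 7** *Suppose that attributes are total and that one of them has arity at least two. There are $E,F_1,F_2\in\mathcal S$ such that, in every lcs-closed Horn language $\mathcal L$, the set of equalities entailed by*

$$lcs_{\mathcal L}(E,F_1)\sqcap lcs_{\mathcal L}(E,F_2)$$

*is undecidable. The same holds for the $\mathcal S^{lcs}$-description $lcs(E,F_1)\sqcap F_2$.*

**Proof.** Let $G$ be a finitely presented group with undecidable word problem (Novikov, 1955; Boone, 1959). Present it as a monoid over a finite alphabet $\Gamma$ containing a letter $1$. The relations are that $1$ equals the empty word, together with a finite set $\mathcal R$ of relations $l=r$ with $|l|=|r|$. Equal lengths are obtained by padding with $1$. Include in $\mathcal R$ the relations $a=a$ and $a1=1a$ for all $a\in\Gamma$. Write $\bar u$ for the value of a word $u$ in $G$.

Let $f$ have arity at least two, and write $s\cdot t$ for $f(s,t,\varepsilon,\dots,\varepsilon)$, associating to the left. Choose pairwise distinct terms $o$ and $\langle a,b\rangle$, for $a,b\in\Gamma$, built from $f$ and $\varepsilon$ and all of the same size. Let $B$ be the set of their proper subterms. It contains $\varepsilon$ and none of the chosen terms. For words $u,v$ of the same length $k$, put

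$$[u,v]=o\cdot\langle u_1,v_1\rangle\cdots\langle u_k,v_k\rangle.$$

Define

$$\begin{aligned}
E&=\mathop{\sqcap}_{(l=r)\in\mathcal R}\ [l,r]\downarrow o,\\
F_1&=[1,1]\downarrow o\ \sqcap\ \mathop{\sqcap}_{a,b}\ \langle a,b\rangle\downarrow\langle a,a\rangle,\\
F_2&=[1,1]\downarrow o\ \sqcap\ \mathop{\sqcap}_{a,b}\ \langle a,b\rangle\downarrow\langle b,b\rangle.
\end{aligned}$$

Let $C$ be either description of the theorem. We show that

$$C\sqsubseteq[u,u]\downarrow[v,v]\quad\text{iff}\quad\bar u=\bar v.\tag{2}$$

For the if direction, first let $u=xly$ and $v=xry$ with $l=r$ in $\mathcal R$. Then $E$ identifies each of $[u,u]$, $[u,v]$ and $[v,v]$ with $o$. Further, $F_1$ identifies $[u,u]$ with $[u,v]$, and $F_2$ identifies $[u,v]$ with $[v,v]$. Hence $C$ entails $[u,u]\downarrow[v,v]$. All three descriptions also entail $[1u,1u]\downarrow[u,u]$ for every $u$. Using $a1=1a$, the letter $1$ can thus be inserted or deleted anywhere. Every derivation in the presentation is therefore simulated.

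For the converse we construct algebras $M_0,M_1,M_2$. The domain of $M_i$ is the disjoint union of $B$, $Y_i$ and $G$, where $Y_0=\Gamma\times\Gamma$ and $Y_1=Y_2=\Gamma$. The constant $\varepsilon$ denotes itself. The value of $f(x_1,x_2,\dots)$ is defined as follows.

- If all arguments lie in $B$ and the term they form lies in $B$, the value is that term.
- If all arguments lie in $B$ and the term they form is $\langle a,b\rangle$, the value is $(a,b)$ in $M_0$, $a$ in $M_1$, and $b$ in $M_2$.
- If $x_1\in G$ and $x_2\in Y_i$, the value in $M_1$ and $M_2$ is $x_1\bar x_2$. In $M_0$ it is $\bar a^{-1}x_1\bar b$, where $x_2=(a,b)$.
- In all other cases, the value is the identity of $G$.

All other attributes are constantly the identity of $G$. By induction on terms, the triple of values of any term in $M_0,M_1,M_2$ has one of the forms

$$(t,t,t)\ \text{ with }t\in B,\qquad((a,b),a,b),\qquad(g^{-1}h,\ g,\ h)\ \text{ with }g,h\in G.$$

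In each form, the first entry together with either of the others determines the whole triple. The kernels $\eta_i$ of the three evaluation maps therefore satisfy $\eta_0\cap\eta_1=\eta_0\cap\eta_2$.

The term $o$ evaluates to the identity in all three algebras, and $[u,v]$ evaluates to $(\bar u^{-1}\bar v,\bar u,\bar v)$. Hence $M_0$ is a model of $E$, and $M_i$ is a model of $F_i$ for $i=1,2$. By Lemma 4, every equality entailed by $C$ holds in $M_2$. For $[u,u]\downarrow[v,v]$, this says $\bar u=\bar v$, which proves (2). □

The descriptions in Theorem 7 are fixed, so the argument does not assume that the lcs is computable. Together with Theorem 1, it gives a dichotomy.

**Corollary 3** *Over a finite set of total attributes, an lcs-closed Horn language with decidable subsumption exists if and only if every attribute is unary.*

## 7. Conclusion

The failure of the lcs for total attributes might have been an artifact of representing descriptions by finite graphs. For unary attributes, regular guards do restore the lcs, and they give the least equational language that does so. But once there are two attributes, no Horn extension recovers the polynomial algorithms available for partial attributes. With a binary attribute, no lcs-closed Horn extension is decidable. In the terms of program analysis, no abstract domain of ground equalities over a binary uninterpreted function can contain all finite sets of equations, have exact joins and meets, and decide entailment.

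Two limits should be noted. Our upper bounds concern same-as and conjunction, and do not treat the other constructors of CLASSIC. Also, the 2EXPTIME lower bound is proved for $\mathcal S^{lcs}$ only, whereas the EXPTIME bound and undecidability hold in all lcs-closed Horn languages. Whether some other Horn language can evaluate arbitrarily nested lcs operations over total unary attributes in single exponential time remains open.
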